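# A SHARP THRESHOLD FOR COUNTEREXAMPLES TO PARSIMONY IN GAUSSIAN AUTOREGRESSIONS ON COMPLEMENTARY LAGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the lags $1,\dots,m$ be divided between two autoregressions. Both are fitted by least squares to a stationary Gaussian series whose first $m$ autocorrelations vanish, and whose spectral density is within a factor $\kappa>1$ of that of white noise with the same variance. BIC then selects the smaller model with probability tending to one. For $m=3$, Findley (1991) found series for which the larger model is nevertheless the better large-sample predictor of an independent replicate. We determine asymptotically how much the two dimensions must differ before even one division of the lags is free of such counterexamples. When $m/\kappa^2\to\infty$, the least such difference is

$$(1+o(1))\,\frac{\kappa^2-\kappa^{-2}}{\pi^2}\,\sin\Big(\frac{\pi}{\kappa+1}\Big)\log\frac m{\kappa^2}+O(1).$$

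When $\kappa\ge\sqrt m$, it is of exact order $\sqrt m$. Below this threshold, every division has a counterexample which is an autoregression of finite order. The lower bound rests on a localized form of Hardy's inequality which retains the constant $\pi$.

*Key words and phrases:* Model selection, misspecified models, subset autoregression, BIC, parsimony, Hardy's inequality, Littlewood polynomials.

## 1. Introduction

The principle of parsimony advises using the smaller of two models which fit equally well. Criteria such as the BIC of Schwarz (1978) enforce this advice in large samples whenever the log-likelihood-ratio is bounded in probability. Findley (1991) showed that the advice can be wrong. In his stationary example, a Gaussian series with three vanishing autocorrelations is regressed either on lag 2 or on lags 1 and 3. Estimating the single coefficient adds 26.3 to the limiting prediction cost, and estimating the pair adds only 5.3.

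In that example the dimensions differ by one, the lags are specially chosen, and the models are far from correct. We ask how large the difference in dimension can be, and how nearly correct the models, if a counterexample is to exist *however the lags are divided*.

Write $\langle h\rangle\equiv(2\pi)^{-1}\int_{-\pi}^{\pi}h$. Let $y_t$ be a mean zero stationary Gaussian series with autocovariances $\rho_k=\langle g(\lambda)\cos k\lambda\rangle$, so that $g/2\pi$ is its spectral density. For $1<\kappa<\infty$, let $\mathcal G(m,\kappa)$ be the class of such series with

$$\rho_0=1,\qquad \rho_1=\dots=\rho_m=0,\qquad \kappa^{-1}\le g\le\kappa. \tag{1.1}$$

Let $\mathcal G(m,\infty)$ be the union of these classes. Every autoregression fitted on lags up to $m$ converges to the white noise model $g=1$, so $\kappa$ measures how incorrect the models may be.

For $S\subset\{1,\dots,m\}$, let $\hat A_S(N)$ be the least squares coefficient vector of $y_t$ on $x_t^S\equiv(y_{t-j})_{j\in S}$, $1\le t\le N$. We use Findley's cost, in which asterisks mark an independent replicate of the series:

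$$C_S^*(N)\equiv E\,E^*\sum_{t=1}^N\big(y_t^*-\hat A_S(N)x_t^{S*}\big)^2 .$$

A *split* is a partition $(S,T)$ of $\{1,\dots,m\}$ whose *margin* $d\equiv|T|-|S|$ is positive. We allow $S$ to be empty. It is shown in Section 2 that the log-likelihood-ratio is bounded in probability, so that BIC selects $S$ with probability tending to one, and that

$$\Delta^*(\infty)\equiv\lim_{N\to\infty}\{C_S^*(N)-C_T^*(N)\}$$

exists. A series with $\Delta^*(\infty)>0$ is a *counterexample* for the split. The split is *safe* if $\mathcal G(m,\kappa)$ contains no counterexample. Our subject is

$$D(m,\kappa)\equiv\text{the least margin of a safe split}.$$

The split with $S$ empty is safe, so $1\le D(m,\kappa)\le m$. Put

$$M=M(\kappa)\equiv\frac{\kappa^2-\kappa^{-2}}{\pi}\,\sin\frac{\pi}{\kappa+1}. \tag{1.2}$$

**THEOREM.** *There are absolute constants $c_1,c_2>0$ with the following properties. If $1<\kappa\le\sqrt m$ and $\ell\equiv\log(em/\kappa^2)$, then*

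$$\frac M\pi\,(\ell-45\,\ell^{3/4})\ \le\ D(m,\kappa)\ \le\ \frac M\pi\,\ell+c_1\kappa. \tag{1.3}$$

*If $\kappa>1$ and $\sqrt m\le\kappa\le\infty$, then*

$$c_2\sqrt m\le D(m,\kappa)\le c_1\sqrt m. \tag{1.4}$$

*Every split which is not safe has a counterexample in $\mathcal G(m,\kappa)$ which is an autoregression of finite order.*

We shall see that $2(\kappa-1)/\pi\le M\le\kappa$, so (1.3) gives the formula in the abstract. For Findley's margin of one, the amount of misspecification needed has a sharp constant.

**COROLLARY.** *Fix $b>0$, let $\kappa=1+b/\log m$, and let $m$ be odd and sufficiently large. If $b>\pi^2/4$, every split with margin one has a counterexample in $\mathcal G(m,\kappa)$. If $b<\pi^2/4$, the split into even lags and odd lags has none.*

Work since 1991 has justified and estimated the costs of incorrect models. Findley and Wei (2002) proved the moment bounds behind Findley's cost formula. Lv and Liu (2014) and Hsu, Ing and Tong (2019) constructed criteria which allow for misspecification. Other limitations of consistent criteria, in which the models or the true parameters change with $N$, are due to Shibata (1980) and Yang (2005). We know of no earlier determination of the margin needed to exclude counterexamples, even in order of magnitude.

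Section 2 reduces the problem to one about cosine polynomials. The lower bounds are proved in Section 3 and the upper bounds in Section 4.

## 2. The cost difference and its attainable values

We write $\hat h(k)\equiv\langle h(\theta)e^{-ik\theta}\rangle$ and normalize convolution so that it multiplies Fourier coefficients. The Fejér kernel is $F_n(\theta)\equiv\sum_{|k|<n}(1-|k|/n)e^{ik\theta}\ge0$. For subsets $S,T$ of $\{1,\dots,m\}$, put

$$\varepsilon_j\equiv1_T(j)-1_S(j),\qquad d\equiv\sum_{j=1}^m\varepsilon_j,\qquad P(\theta)\equiv\sum_{j=1}^m\varepsilon_j\cos j\theta .$$

The first lemma is Findley's formula (3.6), extended to $m$ lags; see also Findley and Wei (2002). We include a proof for the class (1.1).

**LEMMA 1.** *For a series in $\mathcal G(m,\kappa)$, the Gaussian log-likelihood-ratio of the two fitted models is bounded in probability. With $V_j\equiv\langle g^2(\lambda)(1+\cos2j\lambda)\rangle$,*

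$$\Delta^*(\infty)=\sum_{j\in S}V_j-\sum_{j\in T}V_j=-\big\langle g^2(\lambda)\{d+P(2\lambda)\}\big\rangle. \tag{2.1}$$

*Proof.* We may take $\kappa<\infty$. Consider a nonempty $S$, and put

$$\xi\equiv N^{-1/2}\sum_t y_tx_t^S,\qquad R\equiv N^{-1}\sum_t x_t^Sx_t^{S\prime}.$$

By (1.1), $C_S^*(N)=N+E|R^{-1}\xi|^2$. Since $\sum\rho_k^2<\infty$, we have $R\to I$ in probability and

$$E\xi_j^2\to\sum_k(\rho_k^2+\rho_{k+j}\rho_{k-j})=V_j .$$

The $\xi_j$ are centered Gaussian quadratic forms, so each of their moments is bounded in $N$. The residual sum of squares is $\sum y_t^2-\xi'R^{-1}\xi=\sum y_t^2+O_p(1)$, which proves the first assertion.

Formula (2.1) follows by uniform integrability once $E\|R^{-1}\|^8$ is shown to be bounded for large $N$. Let $r\equiv\lfloor N/m\rfloor$ and let $v$ be a unit vector. The variables $v'x^S_m,v'x^S_{2m},\dots,v'x^S_{rm}$ involve disjoint blocks of the series, so their covariance matrix is at least $\kappa^{-1}I$. Hence

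$$\mathrm{pr}\{v'Rv\le4\delta\}\le\mathrm{pr}\{\chi_r^2\le4\kappa N\delta\}\le(8e\kappa m\delta)^{r/2}.$$

For $\delta<1$, take a $\delta$-net of the unit sphere with at most $(3/\delta)^m$ points. If $\|R^{-1}\|\ge1/\delta$ and $\operatorname{tr}R\le1/\delta$, some $v$ in the net has $v'Rv\le4\delta$. Therefore

$$\mathrm{pr}\{\|R^{-1}\|\ge1/\delta\}\le\mathrm{pr}\{\operatorname{tr}R>1/\delta\}+(3/\delta)^m(8e\kappa m\delta)^{r/2}.$$

This is $O(\delta^9)$ as $\delta\to0$, uniformly for $r\ge2m+18$. $\square$

Next we replace the pair $(g,g^2)$ by a pair which ranges over a convex set. Let $K$ be the convex hull of $\{(x,x^2):\kappa^{-1}\le x\le\kappa\}$.

**LEMMA 2.** *Let $1<\kappa<\infty$, and let $(G,u)$ be a measurable $2\pi$-periodic function with values in $K$. Suppose that $\hat G(0)=1$ and $\hat G(k)=0$ for $1\le|k|\le m/2$. Then some series in $\mathcal G(m,\kappa)$ has $V_j=\langle u(\theta)(1+\cos j\theta)\rangle$ for all $j\le m$, and hence*

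$$\Delta^*(\infty)=-\langle u\,(d+P)\rangle. \tag{2.2}$$

*Proof.* Averaging with the reflected function, we may assume that $(G,u)$ is even. Put $g_1(\lambda)\equiv G(2\lambda)$, $g_2\equiv\kappa^{-1}$ and $g_3\equiv\kappa$. Then $(G,u)(2\lambda)=\sum_{r=1}^3p_r(\lambda)(g_r,g_r^2)$ for measurable weights $p_r\ge0$ with sum one.

We use Lyapunov's theorem in the form of Dvoretzky, Wald and Wolfowitz (1951). It states that, for integrable vector functions $f_r$, there is a measurable partition $(I_r)$ of $[0,\pi]$ with $\sum\int_{I_r}f_r=\sum\int_0^\pi p_rf_r$. Take

$$f_r\equiv(g_r\cos k\lambda,\ g_r^2\cos k\lambda)_{0\le k\le2m}.$$

Set $g\equiv g_r$ on $I_r$ and extend $g$ evenly. Up to order $2m$, the Fourier coefficients of $g$ and $g^2$ are those of $G(2\lambda)$ and $u(2\lambda)$. This gives (1.1) and the stated values of $V_j$. $\square$

We can now verify the last assertion of the Theorem. Let $g$ be a counterexample; we may take $\kappa<\infty$. The expression (2.1) is continuous in $L^2$. Replacing $g$ by $(1-\delta)\,g*F_r+\delta$, we may therefore assume that $g$ is continuous and lies strictly between $\kappa^{-1}$ and $\kappa$.

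For a cosine polynomial $q$ uniformly close to $1/g$, consider

$$\tilde g\equiv\Big(q+\sum_{j=0}^m z_j\cos j\lambda\Big)^{-1}.$$

At $q=1/g$ and $z=0$, the Jacobian of $z\mapsto(\langle\tilde g\cos k\lambda\rangle)_{0\le k\le m}$ is the nonsingular matrix $-(\langle g^2\cos j\lambda\cos k\lambda\rangle)$. By the implicit function theorem, we can choose $z$ so that $\tilde g$ satisfies the equalities in (1.1), with $z\to0$ as $q\to1/g$. Thus $\tilde g$ is eventually a counterexample in $\mathcal G(m,\kappa)$. As the reciprocal of a positive cosine polynomial, it belongs to an autoregression of finite order.

## 3. Counterexamples for every split with a small margin

Let $m\ge2$ and $1<\kappa<\infty$. Let $X$ be the $2\pi$-periodic function equal to $\kappa$ for $|t|<\pi/(\kappa+1)$ and to $\kappa^{-1}$ elsewhere in $[-\pi,\pi]$. With $a\equiv(\kappa-1)^2/\kappa$, direct calculation gives

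$$\langle X\rangle=1,\qquad\langle X^2\rangle=1+a,\qquad\langle X^2\cos t\rangle=M. \tag{3.1}$$

It follows that $M\le1+a\le\kappa$. Since $\sin\{\pi/(\kappa+1)\}\ge2/(\kappa+1)$, we also have $M\ge2(\kappa-1)/\pi$, and so $a/M\le\pi/2$.

Fix a split and put $n\equiv\lfloor m/2\rfloor$. The counterexample is built from $X(m\theta)$, switched on and shifted in phase according to the location $x$. For measurable functions $\chi(x)\in[0,1]$ and $\phi(x)$, define

$$(G,u)(\theta)\equiv(1,1)+\frac1{2\pi}\int_{-\pi}^{\pi}F_n(\theta-x)\,\chi(x)\,\big\{(X,X^2)(m\theta+\phi(x))-(1,1)\big\}\,dx .$$

This is an average of points of $K$. All frequencies of $G-1$ exceed $m-n\ge m/2$ in modulus, so Lemma 2 applies.

By (3.1), the Fourier series of $X^2-1$ begins with $a+2M\cos t$. Its remaining terms contribute to $u$ only frequencies above $2m-n>m$, which are orthogonal to $d+P$. Put

$$h(x)\equiv\sum_{k=0}^{n-1}\Big(1-\frac kn\Big)\varepsilon_{m-k}e^{ikx},\qquad Q\equiv\frac aM\,(d+P*F_n). \tag{3.2}$$

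The mean over $\theta$ of $F_n(\theta-x)e^{im\theta}\{d+P(\theta)\}$ is $h(x)/2$. Therefore

$$\langle u\,(d+P)\rangle=d+M\big\langle\chi\{Q+\mathrm{Re}(e^{i\phi}h)\}\big\rangle .$$

Choose $\phi$ so that $e^{i\phi}h=-|h|$, and let $\chi$ be the indicator of $\{|h|>Q\}$. By (2.2), some series in $\mathcal G(m,\kappa)$ has

$$\Delta^*(\infty)=M\gamma-d,\qquad\text{where }\ \gamma\equiv\langle(|h|-Q)_+\rangle. \tag{3.3}$$

It remains to bound $\gamma$ from below, whatever the signs $\varepsilon_j$. Hardy's inequality (Duren (1970), Section 3.6) states that a trigonometric polynomial $f$ whose frequencies all exceed the integer $-r$ satisfies

$$\sum_{k>-r}\frac{|\hat f(k)|}{k+r}\le\pi\langle|f|\rangle. \tag{3.4}$$

Since $\gamma\ge\langle|h|\rangle-ad/M$, this already shows that, for all $m\ge2$,

$$D(m,\kappa)\ge\frac{M\{\log(m/2)-1\}}{\pi(1+a)}. \tag{3.5}$$

The factor $1+a$ is of order $\kappa$, so (3.5) never gives more than a multiple of $\log m$. To remove the factor, we show that a function with small Fourier coefficients cannot cover the part of $|h|$ on which Hardy's inequality depends. Bedert ((2025), Proposition 5.4) uses pointwise majorants with bounded coefficients for a related purpose. Here we need the mass by which majorization fails, with its exact constant.

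**LEMMA 3.** *Let $h(\theta)=\sum_{k=0}^{n-1}h_ke^{ik\theta}$, let $L\ge1$ be an integer, and put $\sigma\equiv\sum_{k=0}^{n-1}(k+2L)^{-1}$. Let $Q$ be real and integrable, with $\sum_{|k|<2L}|\hat Q(k)|^2\le B^2L$ for some $B>0$. Then $\gamma\equiv\langle(|h|-Q)_+\rangle$ satisfies*

$$\sum_{k=0}^{n-1}\frac{|h_k|}{k+2L}\le\pi\gamma+11\big(B^2\sigma+B\gamma\sqrt\sigma\big)^{1/2}. \tag{3.6}$$

*Proof.* Put $w\equiv F_L/L$ and $w_x(\theta)\equiv w(\theta-x)$. Then

$$0\le\hat w(k)\le1/L,\qquad \langle w\rangle=1/L,\qquad \omega\equiv\langle w^2\rangle\ge2/(3L).$$

Consider the local mass $\mu(x)\equiv\langle|h|w_x\rangle$. We have $\mu\le\alpha+\beta$, where $\alpha\equiv Q*w$ and $\beta\equiv(|h|-Q)_+*w$. Moreover $\langle\alpha^2\rangle\le B^2/L$ and $\langle\beta\rangle=\gamma/L$.

Set

$$\tau\equiv B/\sqrt\sigma,\qquad Z\equiv(4B^2+2\tau\gamma)^{1/2},\qquad H\equiv\{x:\mu(x)>\tau\}.$$

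At each point either $\mu\le2\alpha$ or $\mu\le2\beta$, so $\min(\mu^2,\tau\mu)\le4\alpha^2+2\tau\beta$. Taking means gives

$$\tau^2\langle1_H\rangle+\langle\mu^21_{H^c}\rangle\le Z^2/L. \tag{3.7}$$

Choose $s_k$ of modulus one with $h_k\bar s_k=|h_k|$, and put $\psi(\theta)\equiv\sum_{k=0}^{n-1}s_ke^{ik\theta}/(k+2L)$. The left side of (3.6) is $\langle h\bar\psi\rangle$. We divide it into two parts by means of

$$\zeta\equiv\omega^{-1}\,1_H*w^2 .$$

This trigonometric polynomial has degree less than $2L$, takes values in $[0,1]$, and has mean $\langle1_H\rangle$.

For the first part, Parseval's formula and (3.7) give

$$\langle Q\zeta\rangle\le B\sqrt L\,\langle\zeta^2\rangle^{1/2}\le BZ/\tau=Z\sqrt\sigma .$$

Applying (3.4) to $h\zeta$ with $r=2L$, we obtain

$$|\langle h\zeta\bar\psi\rangle|\le\pi\langle|h|\zeta\rangle\le\pi\gamma+\pi Z\sqrt\sigma. \tag{3.8}$$

For the second part, note that $hw_x$ and $\psi w_x$ have only frequencies greater than $-L$. Each coefficient of $hw_x$ is at most $\mu(x)$ in modulus. Hence (3.4) gives

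$$\sum_k\frac{|\widehat{hw_x}(k)|^2}{k+L}\le\pi\mu(x)^2 .$$

By the Cauchy–Schwarz inequality,

$$|\langle h\bar\psi w_x^2\rangle|\le\sqrt\pi\,\mu(x)Y(x),\qquad\text{where }\ Y(x)^2\equiv\sum_k(k+L)|\widehat{\psi w_x}(k)|^2 .$$

Averaging over $x$ and using the evenness of $\hat w$, we find

$$\langle Y^2\rangle=\sum_{j,r}(j+r+L)|\hat\psi(j)|^2\hat w(r)^2=\omega\sum_{j=0}^{n-1}\frac{j+L}{(j+2L)^2}\le\omega\sigma .$$

Now $1-\zeta=\omega^{-1}1_{H^c}*w^2$. Another application of the Cauchy–Schwarz inequality, together with (3.7), yields

$$|\langle h(1-\zeta)\bar\psi\rangle|\le\frac{\sqrt\pi}{\omega}\langle1_{H^c}\,\mu Y\rangle\le Z\Big(\frac{\pi\sigma}{\omega L}\Big)^{1/2}\le Z\Big(\frac{3\pi\sigma}2\Big)^{1/2}. \tag{3.9}$$

Add (3.8) and (3.9). Since $Z^2\sigma\le4(B^2\sigma+B\gamma\sqrt\sigma)$ and $2\{\pi+(3\pi/2)^{1/2}\}<11$, (3.6) follows. $\square$

We now prove the lower bound in (1.3). For a safe split, (3.3) gives $d\ge M\gamma$. There is nothing to prove if $d>\kappa\ell$ or $\gamma>\ell$, so suppose that neither holds. Apply Lemma 3 to (3.2) with $L\equiv\lceil\kappa^2\ell^2\rceil$. We may take $B=3$, because

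$$\sum_{|k|<2L}|\hat Q(k)|^2\le(\pi^2/4)(d^2+L)\le9L .$$

Comparison with integrals gives

$$\ell-4-2\log\ell\le\log\frac n{2L}\le\sigma\le\log\Big(1+\frac m{\kappa^2}\Big)\le\ell .$$

Every $\varepsilon_j$ has modulus one, so the left side of (3.6) is at least $\sigma-1$. Since $\ell\ge1$,

$$\pi\gamma\ge\ell-5-2\log\ell-11(9\ell+3\ell^{3/2})^{1/2}\ge\ell-45\,\ell^{3/4},$$

as required.

For the lower bound in (1.4), fix $\ell_1$ with $\ell_1-45\ell_1^{3/4}\ge\pi$, and put $\kappa_1\equiv(em)^{1/2}e^{-\ell_1/2}\le\sqrt m$. The classes $\mathcal G(m,\kappa)$ increase with $\kappa$. So, if $\kappa_1\ge2$,

$$D(m,\kappa)\ge D(m,\kappa_1)\ge M(\kappa_1)\ge\kappa_1/\pi .$$

If $\kappa_1<2$, then $m$ is bounded by an absolute constant and $D\ge1$ suffices.

## 4. Splits which have no counterexample

All constants implied by $O(\cdot)$ in this section are absolute. We need two preliminary facts.

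The first combines the theorem of Spencer (1985) with the rounding bound of Lovász, Spencer and Vesztergombi (1986). Given $r$ linear forms in $n\le r$ variables with coefficients in $[-1,1]$, any point of $[-1,1]^n$ can be replaced by a vector of signs while changing each form by $O(\sqrt r)$. Apply this to the real and imaginary parts of a polynomial at $8n$ equally spaced points of the circle, and use Bernstein's inequality between these points. We obtain an absolute constant $c_0$ such that, for any $b_j\in[-1,1]$ indexed by $n$ consecutive integers, there are signs $\varepsilon_j$ with

$$\Big|\sum_j(\varepsilon_j-b_j)\cos j\theta\Big|\le c_0\sqrt n\qquad\text{for all }\theta. \tag{4.1}$$

Rounding of this kind was used by Balister et al. (2020) to construct flat polynomials.

The second fact is

$$\sum_{j=1}^r(1+\cos j\theta)\ge\frac r2-\frac34. \tag{4.2}$$

Indeed, on $[-\pi,\pi]$ the Dirichlet kernel $\sin\{(r+\frac12)\theta\}/\sin(\theta/2)$ is negative only where $|\theta|\ge2\pi/(2r+1)$. There its modulus is at most $\pi/|\theta|\le r+\frac12$.

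To prove the upper bound in (1.4), put $r\equiv\lceil4c_0\sqrt m+2\rceil$. We may assume that $r<m$. Take $\varepsilon_j=1$ for $j\le r$, and choose the other signs by (4.1) with $b_j=0$. Then

$$|d-r|\le c_0\sqrt m,\qquad d+P\ge r/2-3/4-2c_0\sqrt m>0 .$$

By (2.1), this split is safe for every $\kappa$. The same split gives the upper bound in (1.3) when $\kappa>\sqrt m/2$.

Now let $1<\kappa\le\sqrt m/2$, and put $L\equiv\lceil\kappa^2\rceil\le m/2$. We start from the division into even and odd lags, tapered over the last $L$ lags:

$$b_j\equiv(-1)^{j+1}\min\{1,(m+1-j)/L\},\qquad P_0(\theta)\equiv\sum_{j=1}^mb_j\cos j\theta .$$

We claim that every series in $\mathcal G(m,\kappa)$ satisfies

$$-\langle g^2(\lambda)P_0(2\lambda)\rangle\le\frac M\pi\log\frac mL+O(\kappa). \tag{4.3}$$

By evenness, it suffices to average over $0\le\lambda\le\pi$. Put $t\equiv\lambda-\pi/2$ and $s\equiv2m+2-L$. Writing the taper as a difference of two Fejér kernels gives

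$$-P_0(2\lambda)=\frac{\sin st\,\sin Lt}{2L\sin^2t}-\frac12 .$$

Let $q(t)\equiv1/(2|t|)$ for $1/m\le|t|\le1/L$, and let $q$ vanish elsewhere. On that range, $\sin Lt/(2L\sin^2t)=1/(2t)+O(L)$. Using the trivial bounds outside it, we obtain

$$-P_0(2\lambda)\le q(t)\sin s|t|+O(q_1(t)), \tag{4.4}$$

where $q_1(t)\equiv m\,1_{\{|t|<1/m\}}+\min\{L,1/(Lt^2)\}$. On $|t|\le\pi/2$, both $q$ and $q_1$ have supremum and total variation $O(m)$. Their integrals are $\log(m/L)$ and $O(1)$, respectively.

By the inequality of Erdős and Turán (1948), a probability measure on the circle whose first $m$ Fourier coefficients vanish gives every arc its uniform measure up to $O(1/m)$. Applying this to $g\,d\lambda/2\pi$ and integrating by parts, we get

$$\int gq\,dt=\log(m/L)+O(1),\qquad\int g^2q_1\,dt\le\kappa\int gq_1\,dt=O(\kappa). \tag{4.5}$$

For the main term, put $\nu\equiv(\kappa+\kappa^{-1})\cos\{\pi/(\kappa+1)\}$, so that $0<\nu\le2\kappa$. The function $X$ of Section 3 has the extremal property

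$$x^2\cos\phi-\nu x\le\Gamma(\phi)\equiv X(\phi)^2\cos\phi-\nu X(\phi)\qquad(\kappa^{-1}\le x\le\kappa). \tag{4.6}$$

To see this, note that the left side decreases in $x$ if $\cos\phi\le0$. If $\cos\phi>0$, it is convex, and it is larger at $\kappa$ than at $\kappa^{-1}$ exactly when $(\kappa+\kappa^{-1})\cos\phi>\nu$.

By (3.1), $\langle\Gamma\rangle=M-\nu$ and $\langle|\Gamma|\rangle\le3\kappa$. The integral of $\Gamma(s|t|-\pi/2)-\langle\Gamma\rangle$ over any interval is therefore $O(\kappa/m)$. Using (4.6), (4.5) and one more integration by parts,

$$\int g^2q\,\sin s|t|\,dt\le\nu\int gq\,dt+\int q\,\Gamma(s|t|-\pi/2)\,dt=M\log\frac mL+O(\kappa).$$

Together with (4.4) and (4.5), this proves (4.3).

Round the last $L$ of the $b_j$ by (4.1); the others are already signs. This gives a partition with $d=d_0$ and $P=P_0+P_1$, where $|P_1|\le c_0\sqrt L$. The alternating sum $\sum b_j$ lies in $[0,1]$, so $-c_0\sqrt L\le d_0\le1+c_0\sqrt L$.

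Now move the even lags $2,4,\dots,2(r_1+r_2)$ from $S$ to $T$. Here $r_1\equiv\lceil2c_0\sqrt L+2\rceil$, and $2r_2$ is the least even integer exceeding the right side of (4.3). Since $r_1+r_2=O(\sqrt m)$, these lags are at most $m/2$ unless $m$ is bounded by an absolute constant. In that case $D\le m$ already gives the required bound.

Moving lag $j$ increases $-\Delta^*(\infty)$ by $2V_j$. By (4.2), the first $r_1$ moves contribute at least

$$(r_1-3/2)\langle g^2\rangle\ge-\big\langle g^2\{d_0+P_1(2\lambda)\}\big\rangle .$$

Each later move contributes at least 2, because $g^2\ge2g-1$ and (1.1) imply $V_j\ge1$ for $j\le m/2$. The final split therefore has

$$-\Delta^*(\infty)\ge\langle g^2P_0(2\lambda)\rangle+2r_2\ge0,$$

and is safe. Its margin $d_0+2r_1+2r_2$ is positive and at most $M\ell/\pi+O(\kappa)$. This completes the proof of the Theorem.

For the Corollary, note that $M\sim4(\kappa-1)/\pi$ as $\kappa\to1$. The right side of (3.5) thus tends to $4b/\pi^2$, which proves the first assertion. For the split into even and odd lags, $1-2P$ is a translate of the Dirichlet kernel, whose mean modulus is $(4/\pi^2)\log m+O(1)$. Hence

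$$-\Delta^*(\infty)=\langle g^2\rangle+\langle(g^2-1)P(2\lambda)\rangle\ge1-(\kappa^2-1)\langle|P|\rangle .$$

The right side tends to $1-4b/\pi^2$, which proves the second assertion.

## 5. Other comparisons

Lemmas 1 and 2 apply to any subsets $S,T$ of $\{1,\dots,m\}$, which may overlap or leave gaps. Suppose that $d\ge1$, and let $n$ be the number of lags belonging to exactly one of the two sets. Taking $G=1$ and $u=1+a\,1_{\{d+P<0\}}$ in Lemma 2 gives a series with

$$\Delta^*(\infty)=a\langle(-d-P)_+\rangle-d. \tag{5.1}$$

McGehee, Pigno and Smith (1981) and Konyagin (1981) proved that a sum of $n$ distinct exponentials with coefficients of modulus one has mean modulus at least $c\log n$, with $c>0$ absolute. Since $\langle(-d-P)_+\rangle\ge\frac12\langle|P|\rangle-d$, every safe pair has

$$d\ge\frac{c\,a}{4(1+a)}\log n .$$

Thus, for fixed $1<\kappa<\infty$, no choice of lag sets improves on the logarithmic order attained in (1.3).

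Letting $a\to\infty$ in (5.1), and using (2.1) for the converse, shows that *a pair is safe for $\kappa=\infty$ if and only if $d+P\ge0$ everywhere.* Convolving this function with itself, as in Bedert ((2025), Lemma 3.4), gives the necessary condition

$$d^2+\frac12\sum_{j=1}^m\varepsilon_j^2\cos j\theta\ge0. \tag{5.2}$$

For a split, evaluation at $\theta=3\pi/(2m+1)$ yields the explicit bound $D(m,\infty)>(m/3\pi)^{1/2}$. For lag sets with gaps, (5.2) leads to Chowla's cosine problem; see Bedert (2025) and Shankar (2026). We do not determine the order of the least safe margin in that case.

The same criterion shows that a large margin does not make every split safe. If $S$ consists of just over half of the even lags, then $d$ is about $m/2$, and yet $d+P(\pi)<0$.

Finally, the ratio of about five between the two costs in Findley's example can be made arbitrarily large. In Lemma 2, take $m=3$, $G=1$ and $u=1+a1_I$, where $I$ is an arc centered at $\pi$. Then $V_2/(V_1+V_3)\to\infty$ if we first let $a\to\infty$ and then shrink $I$.

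## 6. Concluding remarks

Findley's counterexample does not depend on his choice of lags or on gross misspecification. When $m$ is large, a relative spectral error of order $1/\log m$ can reverse every comparison of complementary lag sets whose sizes differ by one. If the error is unrestricted, the same is true of differences up to a constant multiple of $\sqrt m$, and this order cannot be increased. His division into even and odd lags turns out to be asymptotically the hardest to reverse. For fixed $\kappa$, the split of Section 4 attains the threshold to first order and differs from that division in only $O(\log m)$ lags.

These results concern expected error for an independent replicate, with $N\to\infty$ before $m$ grows. They do not address forecasts of the observed series itself, for which see Hsu, Ing and Tong (2019). The remainder in the lower bound of (1.3) is also crude, and for moderate $m$ the explicit bounds (3.5) and (5.2) are more informative.
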